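\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{Local Forster Decomposition and Superpolynomial Lower Bounds\\ for Locally Decodable Codes in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Forster-type rescaling assigns weights to the rows of a matrix so that no row is an outlier. We prove a local version for matrices with a constant number of nonzero entries per row. After we pass to a large subset of the rows and rescale them, the projection onto the column space is dominated by a sum of block-diagonal matrices whose blocks have small trace. The bounds are independent of the magnitude and bit complexity of the entries.

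Our main application is that linear locally decodable codes with a constant number of queries cannot have polynomial length over the reals, or over any field of characteristic zero. A $q$-query code of large dimension $k$ must have length at least $\exp((\ln k)^{1+3^{1-q}})$. The same holds for locally correctable codes. The earlier bounds known to us over these fields are at most quadratic, except for a slightly superquadratic bound for real $3$-query locally correctable codes. We also deduce that, for every fixed modulus $m$, matching vector families in $\Z_m^d$ have size at most $\exp(d^{1-\Omega_m(1)})$.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

A locally decodable code lets one recover any symbol of a message by reading a few symbols of a corrupted encoding. Since Katz and Trevisan~\cite{KT00} formalized this notion, the basic question has been whether a constant number of queries is compatible with polynomial length. This paper concerns linear codes over the real and complex numbers, where the question becomes one about point sets with many short linear dependencies. Spectral methods are available over these fields, but the dependencies can be arbitrarily ill-conditioned. We overcome this difficulty with an idea that Diakonikolas, Kane and Tzamos~\cite{DKT21} used to remove bit complexity from the sample complexity of learning halfspaces: rescale outliers instead of deleting them.

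\paragraph{Linear Codes and Local Decoding}
A list $v_1,\ldots,v_n\in\F^k$ encodes a message $x\in\F^k$ as $(v_a\cdot x)_{a\in[n]}$. A set of positions determines $x_i$ exactly when the corresponding vectors span the standard basis vector $e_i$. We use the customary geometric definition (see~\cite{GKST06,DS07,DSW14}).

\begin{definition}[Locally Decodable and Correctable Codes]\label{def:ldc}
A list $v_1,\ldots,v_n\in\F^k$ is a \emph{$(q,\delta)$-LDC} of dimension $k$ and length $n$ if, for each $i\in[k]$, there are at least $\delta n$ pairwise disjoint sets $T\subseteq[n]$ with $|T|\le q$ and $e_i\in\mathrm{span}\{v_a:a\in T\}$. It is a \emph{$(q,\delta)$-LCC} if it spans $\F^k$ and the same condition holds with each of $v_1,\ldots,v_n$ in place of $e_i$.
\end{definition}

Up to a factor of $q$ in $\delta$, the LDC condition says that each message symbol can still be read from $q$ positions after any $\delta$-fraction of the positions is erased. In the following discussion $q$ and $\delta$ are constants.

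Two queries are well understood. Over every field, $2$-query LDCs have exponential length~\cite{GKST06,DS07}, and over $\C$, $2$-query LCCs have bounded dimension~\cite{BDWY11}. With more queries there are codes of subexponential length~\cite{Yek08,Efr12,DGY11}. These are built from matching vector families, such as those of Grolmusz~\cite{Gro00}, and with four queries the construction works over $\C$. So the exponential lower bound does not extend to all constant $q$, even in characteristic zero.

The lower bounds for $q\ge3$ are much weaker. For binary LDCs one has $n\ge k^{q/(q-2)}$ up to logarithmic factors~\cite{KdW04,AGKM23,BHKL24,JM24}. For linear $3$-query LCCs over small finite fields, Kothari and Manohar~\cite{KM24} proved an exponential bound, which deteriorates as the field grows. Over infinite fields, the strongest bound we know of for $3$-query LDCs is Woodruff's $n=\Omega(k^2)$~\cite{Woo10}. For $3$-query LCCs over $\R$, Dvir, Saraf and Wigderson~\cite{DSW14} improved it to $n\ge k^{2+c}$ for a small constant $c>0$. For $q\ge4$ we know of no superquadratic bound for either class. Stronger conclusions are known for LCCs under a stability assumption that bounds the decoding coefficients~\cite{ADSW14}. The survey~\cite{Dvi12} discusses these problems and their relation to Sylvester--Gallai theorems. The characteristic zero case of the basic question is the following.
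\begin{center}
\emph{Do constant-query linear LDCs, or LCCs, of polynomial length exist over $\R$ or $\C$?}
\end{center}
We show that they do not, for any constant number of queries.

\subsection{Our Results and Techniques}

Our main theorem makes no assumption on the code vectors or on the decoding coefficients.

\begin{theorem}[Main Lower Bound]\label{thm:main}
Fix $q\ge2$ and $\delta>0$. If $k$ is sufficiently large in terms of $q$ and $\delta$, then every $(q,\delta)$-LDC and every $(q,\delta)$-LCC of dimension $k$ over a field of characteristic zero has length
\[
n\ \ge\ \exp\big((\ln k)^{1+3^{1-q}}\big)\;.
\]
\end{theorem}

For three queries this is $n\ge\exp((\ln k)^{10/9})$. Theorem~\ref{thm:detailed} gives a more precise statement. It also covers the approximate LDCs of Bri\"et, Dvir, Hu and Saraf~\cite{BDHS14}, who proved a bound of order $k^{q/(q-1)}$ for general $q$.

The theorem has a consequence that does not mention characteristic zero. A \emph{matching vector family} of size $k$ in $\Z_m^d$ consists of vectors $x_1,y_1,\ldots,x_k,y_k$ such that $x_i\cdot y_j=0$ in $\Z_m$ if and only if $i=j$.

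\begin{corollary}\label{cor:mv}
Fix $m\ge2$ and let $\theta=3^{1-m}$. For $d\ge 2$, every matching vector family in $\Z_m^d$ has size at most $\exp(O_m(d^{1-\theta}(\ln d)^{\theta}))$.
\end{corollary}

For a general fixed modulus, the best earlier bound known to us is $\exp(O_m(d/\log d))$. It was proved by Bhowmick, Dvir and Lovett~\cite{BDL14} under the polynomial Freiman--Ruzsa conjecture, which was later established in~\cite{GGMT24}.

Our method uses inner products in an essential way, and it gives no bound for general codes over a fixed finite field. There also remains a large gap between Theorem~\ref{thm:main} and the known constructions.

\paragraph{Brief Overview of the Earlier Arguments}
Write the decoding identities as the rows of a sparse matrix whose columns are the positions of the code. In~\cite{BDWY11} this matrix is rescaled, and its rank is bounded by a trace computation. This works when no pair of positions occurs in too many rows. In~\cite{DSW14} the code vectors are put in approximate radial isotropic position~\cite{Bar98,For02}. The decoding triples then contain correlated pairs, and this leads to a clustering of the positions. The difficulty with three or more queries is that different subsets of the queries may cluster in different ways, so there is no single cluster to which the code can be restricted.

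\paragraph{What the Preprocessing Must Achieve}
We keep one partition of the rows for \emph{each} nonempty subset $J$ of the queries. For each block we would like to show that the columns belonging to $J$ are well-conditioned, apart from a few exceptional directions. We prove this by induction on $|J|$, using a trace computation. The computation needs the exceptional directions of all smaller subsets to be spread over their blocks. In other words, no row may be an outlier for any of them.

Deleting outliers does not obviously achieve this. The exceptional directions come from arbitrarily small singular values, and they change when rows are deleted, so new outliers may keep appearing. Even for a single point set, the cost of outlier removal depends on the bit complexity~\cite{DV04}.

\paragraph{Rescaling in~\cite{DKT21}}
The Forster decomposition of~\cite{DKT21} avoids that cost by using the freedom to multiply each example by its own positive scalar. It splits the data into pieces and, on each piece, finds a weight function under which every point has nearly average leverage. We have the same freedom, because a multiple of a decoding identity is still an identity. However, we need one weight function that works for all subsets $J$ at once, and the spaces that must be free of outliers depend on the weights. We find it by a fixed point argument. At least half of the weights stay equal to $1$, as in the reweighting lemma for a single matrix of Cohen et al.~\cite{CLM15}.

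\paragraph{Our Approach}
The resulting structure theorem is a statement about sparse matrices, and does not refer to codes.

\begin{definition}\label{def:system}
A \emph{$q$-sparse system} consists of a finite nonempty set $\Omega_0$ of \emph{rows}, maps $a_j:\Omega_0\to[n]$, and coefficients $c_j:\Omega_0\to\C$, for $j\in[q]$. For $\Omega\subseteq\Omega_0$, weights $w\in[0,1]^\Omega$, and nonempty $J\subseteq[q]$, let $S_J(w)\subseteq\C^\Omega$ be the space of all vectors
\[
T\ \mapsto\ w_T\sum_{j\in J}c_j(T)\,x_j(a_j(T))\;,\qquad x_j\in\C^n\;.
\]
Let $\Pi_J(w)$ be the orthogonal projection onto $S_J(w)$.

A \emph{block system} on $\Omega$ is a family of partitions $\cP_J$ of $\Omega$, one for each nonempty $J\subseteq[q]$, such that $\cP_{\{j\}}$ is the partition into fibers of $a_j$, and $\cP_I$ refines $\cP_J$ whenever $I\subseteq J$. The parts of $\cP_J$ are called \emph{$J$-blocks}.
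\end{definition}

\begin{theorem}[Local Forster Decomposition]\label{thm:decomp}
For every $q\ge2$ there are constants $\gamma,C>0$ with the following property. Consider any $q$-sparse system, let $\ell\ge\max(3,\ln|\Omega_0|)$, and put
\[
\theta=3^{1-q}\;,\qquad K=\exp\big(C\ell^{1-\theta}(\ln\ell)^{\theta}\big)\;.
\]
Then there are a set $\Omega\subseteq\Omega_0$, a block system on $\Omega$, weights $w\in[0,1]^\Omega$, and positive semidefinite matrices $N_J\in\C^{\Omega\times\Omega}$ such that:
\begin{enumerate}
\item $|\Omega|\ge|\Omega_0|/K$, and $w_T=1$ for at least half of the rows $T\in\Omega$.
\item $N_J$ is block diagonal with respect to $\cP_J$, and each of its blocks has trace at most $K$.
\item $\gamma\,\Pi_{[q]}(w)\preceq\sum_{\emptyset\ne J\subseteq[q]}N_J$.
\end{enumerate}
\end{theorem}

Besides rescaling, the proof adapts two older ideas. We construct the block system with the random walk argument by which Arora, Barak and Steurer~\cite{ABS15} decompose a graph into pieces with few large eigenvalues. The induction on $|J|$ is modeled on the connected expansions used for many-body Schr\"odinger operators (see~\cite[Section XIII.5]{RS78}). It is also close in spirit to Garland's local-to-global method~\cite{Gar73}. We do not use any of these results as a black box.

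\subsection{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. The letters $I,J,U$ denote nonempty subsets of $[q]$, and $J-j$ means $J\setminus\{j\}$. Constants in $O(\cdot)$ depend only on $q$ unless we say otherwise.

For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$-norm. For matrices, $\|\cdot\|$ is the spectral norm, and ``within $\eps$'' refers to this norm. We write $A\preceq B$ if $B-A$ is positive semidefinite (PSD), and $|A|\le B$ if $|A(T,T')|\le B(T,T')$ for all entries. The conjugate transpose of $A$ is $A^*$. For Hermitian $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues by zero.

\section{Local Forster Decomposition: Proof of Theorem~\ref{thm:decomp}}\label{sec:decomp}

The proof has three tasks:
\begin{enumerate}
\item Find a block system in which short random walks spread out over their blocks.
\item Show that if the matrices $N_I$ with $|I|<s$ have no outliers, then the matrices $N_J$ with $|J|=s$ have blocks of small rank.
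\item Find weights under which none of these matrices has an outlier.
\end{enumerate}
We use a separate scale for each size $s\in[q]$. Put
\[
b_s=(\ell/\ln\ell)^{3^{1-s}}\;,\qquad \lambda_s=\ell/b_s\;,\qquad L_s=\lceil b_s^2\rceil\;.
\]
Then $b_s\ge1$ and $1\le\ln\ell=\lambda_1\le\cdots\le\lambda_q=\ell^{1-\theta}(\ln\ell)^\theta$. For $s\ge2$ we have $b_{s-1}=b_s^3$ and $b_s^2\le b_1$, so
\begin{equation}\label{eq:params}
L_s\lambda_{s-1}\le2\lambda_s\;,\qquad \ell/L_s\le\lambda_s/b_s\;,\qquad \ln\ell\le\lambda_s/b_s\;.
\end{equation}

Suppose that we have a block system and numbers $D_J$ such that every $J$-block has at most $D_J$ rows. Define $E_J(T,T')=1/D_J$ if $T$ and $T'$ lie in the same $J$-block, and $E_J(T,T')=0$ otherwise. This matrix is symmetric, its row sums are at most $1$, and $0\preceq E_J\preceq\Id$. For $I\subseteq J$, both $E_IE_J$ and $E_JE_I$ are entrywise at most $E_J$.

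The first task does not involve the coefficients of the system.

\begin{proposition}\label{prop:blocks}
There are $\Omega\subseteq\Omega_0$, a block system on $\Omega$, and numbers $D_J$ such that:
\begin{enumerate}
\item[(i)] $|\Omega|\ge|\Omega_0|\exp(-O(\lambda_q))$.
\item[(ii)] Every $J$-block has at most $D_J$ rows, and $D_J\,|\cP_J|\le\ell^{O(1)}|\Omega|$.
\item[(iii)] If neither of $I,I'$ contains the other, $J=I\cup I'$, and $s=|J|$, then for every $T\in\Omega$,
\[
(E_IE_{I'}E_I)^{2L_s}(T,T)\ \le\ 16\,e^{3\lambda_s}/D_J\;.
\]
\end{enumerate}
\end{proposition}

A failure of (iii) produces a small set of rows that can be cut off cheaply. This is the content of the next lemma, a level set argument that we prove in Appendix~\ref{app:piece}.

\begin{lemma}\label{lem:piece}
Let $L\ge1$ be an integer and $\rho=e^{-2\ell/L}/8$. Suppose that $p=(E_IE_{I'}E_I)^{2L}(T,T)$ is at least $e^{-\ell}$. Then there are nonempty sets of rows $P\subseteq Q$ such that $\rho|Q|\le|P|\le1/(\rho p)$, and $Q$ contains every $I$-block and every $I'$-block that meets $P$.
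\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Start with $\Omega=\Omega_0$ and $\cP_J=\{\Omega_0\}$ for $|J|\ge2$. Whenever we pass to a subset of the rows, we restrict all the partitions to it, which again gives a block system. We repeat rounds consisting of the following three steps.

\emph{Balancing.} For each row and each $J$, round the size of its $J$-block up to a power of two. There are at most $(3\ell)^{2^q}$ possible outcomes. Let $(D_J)$ be the most frequent one, and let $\Omega'$ be the set of rows with this outcome. Every $J$-block of $\Omega$ that meets $\Omega'$ has size in $(D_J/2,D_J]$, so there are at most $2|\Omega|/D_J$ such blocks. Hence (ii) holds for every subset of $\Omega'$ of size at least $|\Omega'|/2$.

\emph{Peeling.} Keep the numbers $D_J$ fixed and set $\Omega''=\Omega'$. While (iii) fails on $\Omega''$ for some $I,I',T$, apply Lemma~\ref{lem:piece} on $\Omega''$ with $L=L_s$. Its hypothesis holds because $D_J<2e^{\ell}$. Record the set $P$ with the label $(I,I')$, and delete $Q$ from $\Omega''$. By~\eqref{eq:params},
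\begin{equation}\label{eq:small}
|P|\ \le\ \frac{8e^{2\ell/L_s}D_J}{16e^{3\lambda_s}}\ \le\ e^{-\lambda_s}D_J/2\;.
\end{equation}
If peeling ends with $|\Omega''|\ge|\Omega'|/2$, we stop and output $\Omega''$, which satisfies (ii) and (iii).

\emph{Refining.} Otherwise, some label $(I,I')$ accounts for at least $|\Omega'|/(2\cdot4^q)$ deleted rows. Let $J=I\cup I'$ and $s=|J|$. Replace $\Omega$ by the union of the recorded sets $P$ with this label. These sets are disjoint. For every nonempty $J'\subseteq J$, split each $J'$-block according to them.

This preserves the refinement relations among the partitions. It also splits no fiber of $a_j$ with $j\in J$. Indeed, such a fiber lies in one $I$-block or in one $I'$-block. When the first set $P$ with this label that meets that block was recorded, all remaining rows of the block were deleted. So we again have a block system, and we start a new round.

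In the refining step, the size of the largest $J$-block falls by a factor of at least $e^{\lambda_s}$: it exceeded $D_J/2$ at the start of the round, and it is now bounded by~\eqref{eq:small}. No block ever grows, and $\Omega$ stays nonempty. Hence at most $\ell/\lambda_s=b_s$ rounds end with a given $J$ of size $s$. Each of them shrinks $\Omega$ by a factor of at most $\exp(O(\ell/L_s+\ln\ell))$. By~\eqref{eq:params}, their combined effect is at most $\exp(O(\lambda_s))$. The last round loses a factor of $\ell^{O(1)}$. Multiplying over all $J$ gives (i).
\end{proof}

For the rest of this section we fix the output of Proposition~\ref{prop:blocks}. Define constants
\begin{equation}\label{eq:gamma}
\gamma_1=1\;,\qquad \kappa_s=q\,(2^q/\gamma_{s-1})^q\;,\qquad \gamma_s=(3\cdot2^q\kappa_s)^{-2}\qquad(2\le s\le q)\;.
\end{equation}
Given any $w\in[0,1]^\Omega$, define the following matrices by induction on $|J|$, suppressing $w$ from the notation:
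\begin{equation}\label{eq:N}
H'_J=\sum_{\emptyset\ne I\subsetneq J}N_I\;,\qquad N_J=(\gamma_{|J|}\Pi_J-H'_J)_+\;,\qquad H_J=H'_J+N_J\;.
\end{equation}
In particular, $N_{\{j\}}=\Pi_{\{j\}}$, and each of its blocks has rank at most one.

The space $S_J$ is spanned by vectors supported on single $J$-blocks, and $S_I\subseteq S_J$ for $I\subseteq J$. By induction, the matrices in~\eqref{eq:N} are PSD, are block diagonal with respect to $\cP_J$, and vanish on $S_J^\perp$. On $S_J$, adding $N_J$ to $H'_J$ raises every eigenvalue below $\gamma_{|J|}$ to $\gamma_{|J|}$. Therefore
\begin{equation}\label{eq:gap}
0\preceq N_J\preceq\Pi_J\;,\qquad \gamma_{|J|}\Pi_J\preceq H_J\preceq2^q\,\Pi_J\;.
\end{equation}
So the third conclusion of Theorem~\ref{thm:decomp} holds for every $w$. What remains is to choose $w$ so that the blocks of $N_J$ have small trace.

Call a matrix $A$ \emph{$(J,\Lambda)$-flat} if $\|A\|\le1$ and $|A|\le\Lambda E_J$. By~\eqref{eq:gap}, $N_J$ is $(J,\Lambda)$-flat as soon as its diagonal entries are at most $\Lambda/D_J$. This is our form of the condition that there are no outliers. Flatness is approximately preserved by products.

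\begin{proposition}\label{prop:product}
Let $B\ge1$ and $\eps\in(0,1)$. Suppose that $A_i$ is $(I_i,\exp(B\lambda_{|I_i|}))$-flat for $i\in[r]$, and let $U=I_1\cup\cdots\cup I_r$. Then $A_1\cdots A_r$ is within $(r-1)\eps$ of a $(U,\exp(B'\lambda_{|U|}))$-flat matrix, where $B'$ depends only on $B,r,\eps$.
\end{proposition}

\begin{proof}
Flat matrices have norm at most $1$, so errors add when we multiply in one factor at a time. It is therefore enough to treat $r=2$. Write $I=I_1$, $I'=I_2$, $s=|U|$ and $X=A_1A_2$. If one of $I,I'$ contains the other, then $|X|\le e^{2B\lambda_s}E_IE_{I'}\le e^{2B\lambda_s}E_U$, and $X$ itself is flat.

Otherwise $|I|,|I'|\le s-1$. Put $\Lambda=\exp(B\lambda_{s-1})$ and $L=L_s$. Entrywise,
\[
|XX^*|\ \le\ \Lambda^4E_IE_{I'}E_{I'}E_I\ \le\ \Lambda^4E_IE_{I'}E_I\;.
\]
Let $R$ and $R'$ be the projections onto the spans of the left and right singular vectors of $X$, respectively, with singular value at least $\eps$. Then $R\preceq\eps^{-4L}(XX^*)^{2L}$. By Proposition~\ref{prop:blocks}(iii),
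\[
R(T,T)\ \le\ \Lambda'/D_U\;,\qquad\text{where}\quad \Lambda'=16\,e^{3\lambda_s}(\Lambda^2/\eps)^{4L}\;.
\]
The same bound holds for $R'$, by exchanging $I$ and $I'$. The matrix $RXR'$ is within $\eps$ of $X$, has norm at most $1$, and is block diagonal with respect to $\cP_U$. Its entries satisfy
\[
|(RXR')(T,T')|\ \le\ \|Re_T\|\,\|R'e_{T'}\|\ =\ \sqrt{R(T,T)R'(T',T')}\ \le\ \Lambda'/D_U\;.
\]
Finally, $\ln\Lambda'=O_{B,\eps}(\lambda_s+L_s\lambda_{s-1})=O_{B,\eps}(\lambda_s)$ by~\eqref{eq:params}.
\end{proof}

We turn to the second task. The small nonzero eigenvalues of $H'_J$ have no a priori lower bound. For this reason, all errors in the next proof are measured relative to $\langle y,H'_Jy\rangle^{1/2}$ rather than $\|y\|$.

\begin{proposition}\label{prop:rank}
Let $2\le s\le q$ and $B\ge1$. Suppose that $w$ is such that $N_I$ is $(I,\exp(B\lambda_{|I|}))$-flat whenever $|I|<s$. Then, for $|J|=s$, every block of $N_J$ has rank at most $\exp(O_{q,B}(\lambda_s))$.
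\end{proposition}

\begin{proof}
All matrices below are block diagonal with respect to $\cP_J$, and we restrict them to one $J$-block. Write $H'=H'_J$ and $\eta=\gamma_{s-1}$. Since $H'\succeq\sum_{j\in J}\Pi_{\{j\}}$, it is positive definite on $S_J$. So the range $Y$ of $N_J$ is spanned by the eigenvectors of $H'$ with eigenvalues in $(0,\gamma_s)$.

For nonzero $y\in Y$, put $\mu=\langle y,H'y\rangle^{1/2}>0$ and $y_j=\Pi_{J-j}\,y$ for $j\in J$. If $I\subseteq J-j$, then $N_Iy=N_Iy_j$. We have
\begin{equation}\label{eq:norms}
\|H'y\|\le\sqrt{\gamma_s}\,\mu\;,\qquad \|y_j\|\le\mu/\sqrt{\eta}\;,\qquad \mu\le2^{q}\max_{j\in J}\|y_j\|\;.
\end{equation}
The first bound follows from the description of $Y$. The second follows from $H'\succeq H_{J-j}\succeq\eta\Pi_{J-j}$. For the third, each term $\langle y,N_Iy\rangle$ of $\mu^2$ is at most $\|y_j\|^2$ for any $j\in J\setminus I$.

\paragraph{Expansion}
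Let $G_j$ be the pseudoinverse of $H_{J-j}$. By~\eqref{eq:gap}, $\|G_j\|\le1/\eta$ and $G_jH_{J-j}=\Pi_{J-j}$. The terms of $H'$ that are missing from $H_{J-j}$ are those with $j\in I$. Hence
\begin{equation}\label{eq:expand}
y_j\ =\ G_jH'y\ -\sum_{I\subsetneq J:\ j\in I}G_jN_I\,y\;.
\end{equation}
We substitute this identity into itself. Consider a term $\pm Wy$ with
\begin{equation}\label{eq:word}
W=G_{j_1}N_{I_1}\cdots G_{j_r}N_{I_r}\;.
\end{equation}
Call $W$ \emph{complete} if $I_1\cup\cdots\cup I_r=J$. If $W$ is not complete, let $j'$ be the least element of $J$ outside this union. Then $Wy=Wy_{j'}$, and we expand $y_{j'}$ by~\eqref{eq:expand}. This produces the term $\pm WG_{j'}H'y$, which we leave alone, and at most $2^q$ longer products, whose unions contain $j'$. The union grows at each step, so the process ends with $r\le q$.

For a complete $W$, choose $j(W)\in J\setminus I_r$, so that $Wy=Wy_{j(W)}$. We obtain
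\begin{equation}\label{eq:complete}
y_j\ =\ X_jH'y+\sum_{W\in\mathcal W_j}\pm\,Wy_{j(W)}\;,
\end{equation}
where $\mathcal W_j$ is a list of at most $2^{q^2}\le\kappa_s$ complete products, and $\|X_j\|\le\sum_{r=0}^{q-1}(2^q/\eta)^r/\eta\le\kappa_s$. Neither $X_j$ nor $\mathcal W_j$ depends on $y$.

\paragraph{Complete Products Have Small Approximate Rank}
Put $\eps=\sqrt{\gamma_s\eta}$. The spectrum of $H_{J-j}$ lies in $\{0\}\cup[\eta,2^q]$. By the Weierstrass theorem, $G_j$ can be approximated to any prescribed accuracy by a polynomial in $H_{J-j}=\sum_{I\subseteq J-j}N_I$, and the polynomial depends only on $q$ and the accuracy.

Consequently, each complete $W$ is within $\eps/3$ of a linear combination of products of matrices $N_I$ with $I\subsetneq J$. The number of products, their lengths, and their coefficients are all $O(1)$. Each product retains the factors $N_{I_1},\ldots,N_{I_r}$ of~\eqref{eq:word}, so its index sets have union $J$. Applying Proposition~\ref{prop:product} to each product with a small enough constant error shows that $W$ is within $2\eps/3$ of a matrix $A$ with $|A|\le\Lambda E_J$, where $\Lambda=\exp(O_{q,B}(\lambda_s))$.

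Our block has at most $D_J$ rows, so on it $A$ has Frobenius norm at most $\Lambda$. Thus at most $(3\Lambda/\eps)^2$ of its singular values exceed $\eps/3$. It follows that $W$ is within $\eps$ of a matrix $\widetilde W$ of rank at most $(3\Lambda/\eps)^2$.

\paragraph{Counting Dimensions}
Suppose that $\dim Y>q\kappa_s(3\Lambda/\eps)^2$. Then some nonzero $y\in Y$ satisfies $\widetilde W\,\Pi_{J-j(W)}\,y=0$ for all $j\in J$ and all $W\in\mathcal W_j$. For this $y$, \eqref{eq:norms} and~\eqref{eq:complete} give
\[
\|y_j\|\ \le\ \kappa_s\sqrt{\gamma_s}\,\mu+\kappa_s\eps\mu/\sqrt\eta\ =\ 2\kappa_s\sqrt{\gamma_s}\,\mu\ =\ \tfrac23\,2^{-q}\mu
\]
for every $j\in J$. This contradicts the last inequality of~\eqref{eq:norms}, because $\mu>0$.
\end{proof}

For the third task we isolate an abstract statement. One should think of $\sigma_{s,T}(w)$ as the normalized leverage of row $T$ at level $s$. We may bound the total leverage at a level only when the lower levels have no outliers.

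\begin{proposition}[Simultaneous Rescaling]\label{prop:weights}
For $s\in[q]$ and $T\in\Omega$, let $\sigma_{s,T}:[0,1]^\Omega\to[0,\infty)$ be a bounded function that vanishes when $w_T=0$ and is continuous at every $w$ with $w_T>0$. Suppose that for every $s$ and $w$,
\begin{equation}\label{eq:budget}
\sigma_{r,T}(w)\le1\ \text{ for all $r<s$ and all $T$}\qquad\Longrightarrow\qquad\sum_{T\in\Omega}\sigma_{s,T}(w)\le\beta\;.
\end{equation}
Then there is $w\in[0,1]^\Omega$ such that $\sigma_{s,T}(w)\le1$ for all $s$ and $T$, and at most $q\beta$ coordinates of $w$ differ from $1$.
\end{proposition}

\begin{proof}
For $\xi\in[0,1]^q$, define
\[
\sigma^\xi_{s,T}(w)=\sigma_{s,T}(w)\min(1,w_T/\xi_s)\ \text{ if }\xi_s>0\;,\qquad \sigma^\xi_{s,T}=\sigma_{s,T}\ \text{ if }\xi_s=0\;.
\]
When $\xi_s>0$, this function is continuous on the whole cube. We prove the following by induction on $r=0,\ldots,q$. The case $r=q$ is the proposition.
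\begin{quote}
If $\xi_s=0$ for $s\le r$ and $\xi_s>0$ for $s>r$, then there are $w$ and $F\subseteq\Omega$ with $|F|\le r\beta$ such that (a) $\sigma^\xi_{s,T}(w)\le1$ for all $s,T$, and (b) whenever $T\notin F$ and $w_T<1$, we have $\sigma^\xi_{s,T}(w)=1$ for some $s>r$.
\end{quote}

For $r=0$, consider the continuous map of the cube that sends each $w_T$ to the point of $[0,1]$ nearest to $w_T+1-\max_s\sigma^\xi_{s,T}(w)$. By Brouwer's theorem it has a fixed point $w$. No coordinate of $w$ is $0$, since such a coordinate is sent to $1$. If $w_T=1$, the maximum is at most $1$. If $0<w_T<1$, it equals $1$. So (a) and (b) hold with $F=\emptyset$.

Let $r\ge1$. For $\nu=1,2,\ldots$, apply the induction hypothesis with $\xi_r$ replaced by $1/\nu$, obtaining $w^\nu$ and $F^\nu$. By (a), the premise of~\eqref{eq:budget} holds at level $r$ for $w^\nu$. So at most $\beta$ rows have $\sigma_{r,T}(w^\nu)\ge1$, and we add them to $F^\nu$. Now $|F^\nu|\le r\beta$, and each $T\notin F^\nu$ with $w^\nu_T<1$ has $\sigma^\xi_{s,T}(w^\nu)=1$ for some $s>r$.

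Pass to a subsequence on which $F^\nu=F$ is constant and $w^\nu\to w$. For $s>r$, the functions $\sigma^\xi_{s,T}$ are continuous and do not depend on $\nu$. This gives (a) for $s>r$. It also gives (b), because $w_T<1$ implies $w^\nu_T<1$ for large $\nu$. It remains to check (a) for $s\le r$. If $w_T=0$, then $\sigma_{s,T}(w)=0$. If $w_T>0$, then $\nu w^\nu_T\ge1$ for large $\nu$, so $\sigma_{s,T}(w^\nu)\le1$. Continuity at $w$ gives $\sigma_{s,T}(w)\le1$.
\end{proof}

We can now combine these results.

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
For constants $B_1,\ldots,B_q\ge1$ to be chosen, set
\[
\sigma_{s,T}(w)=\exp(-B_s\lambda_s)\,\max_{|J|=s}D_J\,N_J(w)(T,T)\;.
\]
By~\eqref{eq:gap}, these functions are bounded and vanish when $w_T=0$. In Appendix~\ref{app:cont} we verify that they are continuous wherever $w_T>0$.

We choose the constants in increasing order of $s$. Suppose that $\sigma_{r,T}(w)\le1$ for all $r<s$ and all $T$. Then $N_I$ is $(I,\exp(B_{|I|}\lambda_{|I|}))$-flat for $|I|<s$. By Proposition~\ref{prop:rank}, or trivially when $s=1$, the blocks of $N_J$ with $|J|=s$ have rank at most $t_s=\exp(C_s\lambda_s)$. Here $C_s$ depends only on $q$ and $B_1,\ldots,B_{s-1}$. Since $N_J\preceq\Id$, these blocks also have trace at most $t_s$. By Proposition~\ref{prop:blocks}(ii),
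\[
\sum_T\sigma_{s,T}(w)\ \le\ e^{-B_s\lambda_s}\sum_{|J|=s}D_J|\cP_J|\,t_s\ \le\ e^{-B_s\lambda_s}\,2^q\,\ell^{O(1)}\,t_s\,|\Omega|\;.
\]
As $\lambda_s\ge\ln\ell\ge1$, a large enough constant $B_s$ makes this at most $\beta=|\Omega|/(2q)$.

Proposition~\ref{prop:weights} now gives weights $w$, at least half of them equal to $1$, with $\sigma_{s,T}(w)\le1$ for all $s$ and $T$. For these weights, every block of every $N_J$ has trace at most $\max_st_s=\exp(O(\lambda_q))$. Together with Proposition~\ref{prop:blocks}(i), this proves the first two conclusions. The third is~\eqref{eq:gap} for $J=[q]$, with $\gamma=\gamma_q$.
\end{proof}

\section{Application: Lower Bounds for Locally Decodable Codes}\label{sec:ldc}

We view the decoding sets of a code as the rows of a sparse system, and color each row by the message symbol that it decodes. The encoding of $e_i$ shows that the indicator vector of color $i$ lies in the column space. On the other hand, each color is spread over the blocks, so block-diagonal matrices with blocks of small trace cannot account for many colors. The argument tolerates approximate decoding, in the following sense.

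\begin{definition}[Approximate LDC, cf.~\cite{BDHS14}]
Let $\alpha\in(0,1]$. A list $v_1,\ldots,v_n\in\C^k$ is a \emph{$(q,\delta,\alpha)$-approximate LDC} if, for each $i\in[k]$, there is a family $M_i$ of at least $\delta n$ pairwise disjoint sets of size at most $q$ such that, for each set, the corresponding vectors span a unit vector $u$ with $|u_i|\ge\alpha$.
\end{definition}

The case $\alpha=1$ is the notion of an LDC over $\C$.

\begin{theorem}[Main Lower Bound]\label{thm:detailed}
Let $q\ge2$, $\theta=3^{1-q}$, and $\ell=\max(3,\ln(nk))$. Every $(q,\delta,\alpha)$-approximate LDC $v_1,\ldots,v_n\in\C^k$ satisfies
\[
\alpha^2\delta k\ \le\ \exp\big(O_q(\ell^{1-\theta}(\ln\ell)^\theta)\big)\;.
\]
\end{theorem}

\begin{proof}
Let $\Omega_0$ be the disjoint union of the families $M_i$, and say that the rows coming from $M_i$ have color $i$. Then $\delta nk\le|\Omega_0|\le nk$. For a row $T$ of color $i$, list its elements as $a_1(T),\ldots,a_q(T)$, with repetitions if necessary. Choose coefficients so that
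\[
u_T=\sum_{j=1}^qc_j(T)\,v_{a_j(T)}
\]
is a unit vector whose $i$-th coordinate is real and at least $\alpha$. Apply Theorem~\ref{thm:decomp} to this system. Write $\Pi=\Pi_{[q]}(w)$ and $V=\sum_{T\in\Omega}w_T^2$, so that $V\ge|\Omega|/2\ge\delta nk/(2K)$.

Define $f_i,g_i\in\C^\Omega$ by
\[
f_i(T)=\begin{cases}w_T&\text{if $T$ has color $i$,}\\0&\text{otherwise,}\end{cases}\qquad\qquad g_i(T)=w_T\,(u_T)_i\;.
\]
Taking $x_j(a)=(v_a)_i$ in Definition~\ref{def:system} shows that $g_i\in S_{[q]}(w)$. Moreover, $\sum_i\|g_i\|^2=V$ and $\sum_i\langle\Pi f_i,g_i\rangle=\sum_i\langle f_i,g_i\rangle\ge\alpha V$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
\sum_{i=1}^k\langle f_i,\Pi f_i\rangle\ \ge\ \alpha^2V\ \ge\ \frac{\alpha^2\delta nk}{2K}\;.
\end{equation}

For an upper bound, fix $J$ and some $j\in J$. For a $J$-block $Z$, let $n_Z$ be the number of values that $a_j$ takes on $Z$. Each fiber of $a_j$ lies in one $J$-block, so $\sum_Zn_Z\le n$. Let $Z_i$ be the set of rows of color $i$ in $Z$. These rows are disjoint subsets of $[n]$, so they have distinct values of $a_j$, and $|Z_i|\le n_Z$. Since $N_J$ is PSD, $|N_J(T,T')|\le(N_J(T,T)+N_J(T',T'))/2$. Using $w_T\le1$, we get
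\[
\sum_i\langle f_i,N_Jf_i\rangle\ \le\ \sum_{Z\in\cP_J}\sum_i\sum_{T,T'\in Z_i}|N_J(T,T')|\ \le\ \sum_{Z\in\cP_J}n_Z\sum_{T\in Z}N_J(T,T)\ \le\ nK\;.
\]
Summing over $J$ and using $\gamma\Pi\preceq\sum_JN_J$, we find that the left side of~\eqref{eq:lower} is at most $2^qnK/\gamma$. Hence $\alpha^2\delta k\le2^{q+1}K^2/\gamma$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An LCC contains a basis of $\F^k$ among its vectors. After a change of coordinates that takes this basis to $e_1,\ldots,e_k$, it is an LDC with the same parameters. So it suffices to consider an LDC.

The coordinates of its vectors generate a finitely generated field of characteristic zero, and such a field embeds in $\C$. Membership in a linear span is unaffected by field extensions, so we obtain a $(q,\delta)$-LDC over $\C$. Its vectors span $\C^k$, so $k\le n$. For large $k$, Theorem~\ref{thm:detailed} with $\alpha=1$ gives
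\[
\ln k\ \le\ \ln(1/\delta)+O\big((\ln n)^{1-\theta}(\ln\ln n)^\theta\big)\;.
\]
Since $1-\theta<1/(1+\theta)$, the right side is at most $(\ln n)^{1/(1+\theta)}$ once $k$, and hence $n$, is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mv}]
We use the standard matching vector code~\cite{Efr12,DGY11} over $\C$. Let $\omega=e^{2\pi\sqrt{-1}/m}$ and $n=m^d$. For $z\in\Z_m^d$, let $v_z=(\omega^{z\cdot y_1},\ldots,\omega^{z\cdot y_k})$. The sum $\sum_{t\in\Z_m}\omega^{t\,x_i\cdot y_j}$ equals $m$ if $i=j$ and $0$ otherwise. Therefore
\[
\sum_{t\in\Z_m}v_{z+tx_i}=m\,\omega^{z\cdot y_i}\,e_i\;.
\]
The cosets of the subgroup generated by $x_i$ are thus at least $n/m$ disjoint sets, each of size at most $m$, whose vectors span $e_i$. This is an $(m,1/m)$-LDC of dimension $k\le n$, and Theorem~\ref{thm:detailed} applies with $\ell=O_m(d)$.
\end{proof}

\newpage
\appendix
\section*{APPENDIX}

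\section{Omitted Details from Proposition~\ref{prop:blocks}}\label{app:piece}

\begin{proof}[Proof of Lemma~\ref{lem:piece}]
Let $M=E_IE_{I'}E_I$ and $f=M^Le_T$. Then $f\ge0$, $\|f\|_1\le1$, and $\|f\|^2=p$. Since $M$ is symmetric, the Cauchy--Schwarz inequality shows that the ratios $\|M^{i+1}e_T\|/\|M^ie_T\|$ are nondecreasing in $i$. The product of the first $L$ ratios is $\sqrt p\ge e^{-\ell/2}$. Hence $\|Mf\|\ge\zeta\sqrt p$, where $\zeta=e^{-\ell/(2L)}$. Note that $\rho=\zeta^4/8$.

Put $u=E_If$ and $g=E_{I'}u$. These vectors are nonnegative, have Euclidean norm at most $\sqrt p$, and have $\ell_1$-norm at most $1$. Since $0\preceq E_{I'}\preceq\Id$ and $Mf=E_Ig$,
\[
\langle u,g\rangle\ \ge\ \|g\|^2\ \ge\ \|Mf\|^2\ \ge\ \zeta^2p\;.
\]
Let $\varphi=\min(u,g)$ and $\psi=\max(u,g)$, taken coordinatewise. Then $\|\psi\|^2\le2p$ and $\langle\varphi,\psi\rangle=\langle u,g\rangle$. By Cauchy--Schwarz, $\|\varphi\|^2\ge\zeta^4p/2=4\rho p$.

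For $\tau>0$, let $P_\tau=\{\varphi>\tau\}$ and $Q_\tau=\{\psi>\tau\}$. The vector $u$ is constant on $I$-blocks and $g$ is constant on $I'$-blocks. So $Q_\tau$ contains every block of either kind that meets $P_\tau$. Also $|P_\tau|\le1/\tau$, because $\|\varphi\|_1\le1$. Therefore
\[
\int_{\rho p}^\infty2\tau|P_\tau|\,d\tau\ \ge\ \|\varphi\|^2-2\rho p\ \ge\ 2\rho p\ \ge\ \rho\|\psi\|^2\ =\ \rho\int_0^\infty2\tau|Q_\tau|\,d\tau\;.
\]
The left side is positive, so there is $\tau\ge\rho p$ with $P_\tau\ne\emptyset$ and $|P_\tau|\ge\rho|Q_\tau|$. For this $\tau$ we have $|P_\tau|\le1/(\rho p)$, and we take $P=P_\tau$ and $Q=Q_\tau$.
\end{proof}

\section{Omitted Details from Theorem~\ref{thm:decomp}}\label{app:cont}

We show that $w\mapsto N_J(w)(T,T)$ is continuous at every $w$ with $w_T>0$. Some care is needed, because other coordinates of $w$ may vanish and the dimension of $S_J(w)$ may then drop.

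Let $w^\nu\to w$, and let $\Omega_+$ be the support of $w$. By compactness, it suffices to consider sequences along which each $\Pi_J(w^\nu)$ converges to an orthogonal projection $\widetilde\Pi_J$. Let $\widetilde S_J$ be its range. Keeping the vectors $x_j$ of Definition~\ref{def:system} fixed as $\nu\to\infty$ shows that $S_J(w)\subseteq\widetilde S_J$.

Conversely, let $y\in\widetilde S_J$ and $y^\nu=\Pi_J(w^\nu)y$, so that $y^\nu\to y$. For large $\nu$, multiply each coordinate $T'\in\Omega_+$ of $y^\nu$ by $w_{T'}/w^\nu_{T'}$, and set the other coordinates to zero. The resulting vectors lie in $S_J(w)$, and they converge to the projection of $y$ onto $\C^{\Omega_+}$. So this projection lies in $S_J(w)$. We conclude that
\[
\widetilde S_J\ =\ S_J(w)\ \oplus\ \big(\widetilde S_J\cap\C^{\Omega\setminus\Omega_+}\big)\;.
\]

Thus every $\widetilde\Pi_J$ is block diagonal with respect to the partition $\{\Omega_+,\Omega\setminus\Omega_+\}$, and it agrees with $\Pi_J(w)$ on $\Omega_+$. The recursion~\eqref{eq:N} expresses $N_J$ as a continuous function of the matrices $\Pi_I$, and it acts separately on the two blocks of this partition. Hence $N_J(w^\nu)$ converges to a matrix that agrees with $N_J(w)$ on $\Omega_+\times\Omega_+$. In particular, $N_J(w^\nu)(T,T)\to N_J(w)(T,T)$ for every $T\in\Omega_+$.

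\end{document}
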